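# A reduced adjoint strategy of polylogarithmic order for parabolic control problems with polynomial nonlinearities and time-analytic targets

Claude

*Autonomous unpublished manuscript*

We study descent methods that solve the state equation in full and reduce only the adjoint equation. We treat Tikhonov regularized tracking problems without control constraints and with bounded control and observation operators. The class of state equations contains the cubic heat equation, the Burgers equation and the two-dimensional Navier–Stokes equations. For a target that is analytic in time, one Galerkin space of dimension polylogarithmic in $1/\varepsilon$ yields a descent direction at every control in a given ball where the gradient has norm at least $\varepsilon$. No smallness or convexity assumption is needed. If the stationary points are isolated, dimension $O(\log^2(1/\varepsilon))$ suffices, and this rate is optimal in general. The balanced truncation space of the linear part cannot take the place of this space. We also give an adaptive method whose iterates converge to a stationary point. It reaches the tolerance $\varepsilon$ with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ full adjoint solves, with a constant that depends on the problem and on the run.

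Keywords: Optimal control, adjoint equation, model reduction, descent methods, analytic regularity

AMS Subject Classification: 49K20; 49M05; 65K05; 93B11

## 1 Introduction

Each gradient evaluation in the optimal control of an evolution equation requires a state solve and an adjoint solve. De Los Reyes and Stykel [10] proposed to keep the first and to replace the second by a reduced model. Their projection is computed once, by balanced truncation of the linear time-invariant part. Their main result [10, Theorem 3.4] states that the reduced gradient $\tilde g_k$ gives a descent direction $-H_k\tilde g_k$ if

$$
\big(\delta\|Q\|+\kappa_5(y_k)+\tilde\kappa_5(y_k)\big)\,\|Cy_k-z\|\le \frac{c_k(1-\lambda)}{c_k+\|H_k\|}\,\|\tilde g_k\|. \tag{1}
$$

Here $\delta$ is the truncation error bound, $Q$ the observation weight, $c_k$ the coercivity constant of $H_k$, and $0<\lambda<1$. The term $\kappa_5$ comes from the nonlinearity. It does not decrease with the reduced order, and it grows exponentially with the norm of the discretized differential operator. Moreover, the left-hand side of (1) is the bound used for the gradient error, so (1) forces it to lie below the norm of the exact gradient. The condition therefore fails near every stationary point at which the residual and the linearized nonlinearity are both nonzero.

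Other work has taken two directions. The first seeks a priori bounds for a fixed reduced model. Balanced truncation has been analyzed for optimization problems with localized variables [5] and extended to quadratic bilinear systems [7]. For the latter, Redmann [17] recently proved an error bound, using Gramians whose existence is guaranteed under smallness conditions. Kolmogorov widths of nonlinear solution sets are estimated in [9, 22]. These results control absolute errors, whereas descent depends on the relative error of the gradient [8]. The second direction updates the model during the optimization [3, 6, 12, 21]. Trust-region versions of this approach converge globally. However, we know of no polylogarithmic bound on their number of updates, or on their reduced order, for nonconvex problems with controls in $L^2$.

We prove that the smallness condition can be removed while the projection remains fixed. Our assumptions are a polynomial nonlinearity subordinate to the elliptic part, global solvability, bounded control and observation operators, and a time-analytic target. Theorem 3.5 provides a Galerkin space of polylogarithmic dimension for which, on a whole ball of controls, (1) is replaced by

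$$
\|\tilde g_k\|\ge 2\varepsilon .
$$

The tolerance $\varepsilon$ can be arbitrarily small, and there may be infinitely many inputs and outputs. The dimension bound is mesh independent for conforming discretizations of the semilinear and Burgers equations considered below. For isolated stationary points the dimension is $O(\log^2(1/\varepsilon))$, with a problem-dependent constant. Already a linear heat equation requires this many states.

The projection has to differ from the one in [10], which can give ascent directions even when $\delta=0$. Theorem 3.5 is an existence result, and Theorem 3.10 is its algorithmic counterpart. There the balanced truncation space is enriched by a few adjoint snapshots, and the whole sequence of iterates converges without any second-order condition.

The main observation is that the distance of a control from a certain finite-dimensional analytic manifold is bounded by a multiple of its gradient norm. High accuracy is then needed only on the manifold, and a fixed relative accuracy suffices for the remainder. The tools are borrowed. They are the Lyapunov–Schmidt reduction as used by Simon [19], Angenent's parameter trick [4], geometric time partitions [18], Taylor approximation of analytic solution manifolds [16], and the Łojasiewicz argument for descent methods [2, 14]. The count of updates adapts determinant arguments from greedy approximation [11] and online learning [1].

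Section 2 states the problem and the basic estimates. Section 3 contains the two main theorems. Section 4 gives the counterexample and the lower bound, and Section 5 concludes.

## 2 Optimal control problem

Let $H$, $U_0$ and $Y_0$ be real separable Hilbert spaces of finite or infinite dimension. Let $A$ be a positive self-adjoint operator in $H$ with compact inverse and eigenvalues $\lambda_1\le\lambda_2\le\dots$. Put $V=D(A^{1/2})$ and $\|v\|_V=\|A^{1/2}v\|_H$. We scale the time interval to $(0,1)$, write $L^2(H)$ for $L^2(0,1;H)$, and set

$$
U=L^2(U_0),\qquad Z=L^2(V),\qquad X=H^1(0,1;H)\cap L^2(D(A)),
$$

with $\|w\|_X^2=\|\dot w\|_{L^2(H)}^2+\|Aw\|_{L^2(H)}^2$. Recall that $X\hookrightarrow C([0,1];V)$. Norms and inner products of controls are those of $U$, and $\mathcal B_R$ is the closed ball of radius $R$ in $U$. For a finite-dimensional $S\subset V$, let $\Pi_S$ be the $V$-orthogonal projector onto $S$. It acts on $Z$ pointwise in time.

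### 2.1 *State equation*

We consider

$$
\dot y+Ay+N(y)=Bu,\qquad y(0)=y_0, \tag{2}
$$

with observation $Cy$, under the following standing assumptions.

**(A1)** $\lambda_i\ge c_Ai^{2/3}$ with $c_A>0$, and $B\in\mathcal L(U_0,H)$, $C\in\mathcal L(H,Y_0)$, $y_0\in V$.

**(A2)** $N(y)=N_0+\sum_{j=1}^lN_j(y,\dots,y)$, where $N_0\in H$ and the maps $N_j:D(A)^j\to H$ are bounded, symmetric and multilinear. For $y_1,\dots,y_{j-1}\in X$ there is a function $\omega$ with $\|\omega\|_{L^2(0,1)}\le c_N\prod_i\|y_i\|_X$ such that, for almost all $t$ and all $v,w\in D(A)$,

$$
\big|(N_j(y_1(t),\dots,y_{j-1}(t),v),w)_H\big|\le\omega(t)\min\{\|v\|_V\|w\|_H,\ \|v\|_H\|w\|_V\}.
$$

**(A3)** For every $u\in U$, equation (2) has a solution $y(u)\in X$, and $\|y(u)\|_X\le M(\|u\|)$ with a nondecreasing function $M$.

By (A2), $N'(y(t))$ and its $H$-adjoint $N'(y(t))^*$ map $V$ into $H$. Moreover, $y\mapsto N(y)$ and $(y,p)\mapsto N'(y)^*p$ are bounded polynomials from $X$ and $X^2$, respectively, into $L^2(H)$.

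*Example 2.1* Let $\Omega\subset\mathbb R^d$ be a bounded domain, $d\le3$, and let $A$ be the Dirichlet Laplacian. Let $N$ be a polynomial of odd degree with positive leading coefficient, of degree at most three if $d=3$. Then (A2) follows from the Hölder and Sobolev inequalities with $\omega=c\prod_i\|y_i\|_V$, and (A3) follows by testing with $\dot y$. The Burgers term $yy_x$ on an interval satisfies (A2) with $\omega=c\|y_1\|_V$, and (A3) follows by testing with $y$ and then with $Ay$.

These arguments also apply to the Galerkin discretization in any subspace of $H_0^1(\Omega)$, with the Ritz projection of $y_0$ as initial value. By the min–max principle, the eigenvalues do not decrease under this discretization. Hence (A1)–(A3) hold with mesh independent constants.

*Example 2.2* For the Navier–Stokes equations in a smooth bounded planar domain, $A$ is the Stokes operator. Assumption (A2) holds with $\omega=c\|Ay_1\|_H$, by the skew symmetry of the convection term and the embedding $D(A)\hookrightarrow W^{1,4}\cap L^\infty$. Assumption (A3) is the classical bound for strong solutions, see [20, Chapter III].

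LEMMA 2.3 *Let $S$ be $V$ or a finite-dimensional subspace of $V$. Let $F(t)\in\mathcal L(V,H)$ be strongly measurable with $\|F(t)\|\le\omega(t)$, $\omega\in L^2(0,1)$. For $f\in L^2(H)$ and $w_0\in S$, the problem*

$$
(\dot w,\varphi)_H+(w,\varphi)_V+(Fw,\varphi)_H=(f,\varphi)_H\quad\text{for all }\varphi\in S,\qquad w(0)=w_0,
$$

*has a unique solution with values in $S$, and*

$$
\|\dot w\|_{L^2(H)}+\|w\|_{L^\infty(V)}\le K\big(\|f\|_{L^2(H)}+\|w_0\|_V\big).
$$

*The constant $K$ depends only on $\|\omega\|_{L^2}$. For $S=V$, the same bound holds for $\|w\|_X$.*

*Proof* Testing with $\dot w$ gives $\|\dot w\|_H^2+\frac{d}{dt}\|w\|_V^2\le2\|f\|_H^2+2\omega^2\|w\|_V^2$, and Gronwall's inequality applies. For $S=V$, existence follows by approximation with eigenvectors of $A$, and $Aw=f-\dot w-Fw$. □

### 2.2 *Control problem*

For $\alpha>0$ and $z\in L^2(Y_0)$ we minimize

$$
J(u)=\tfrac12\|Cy(u)-z\|_{L^2(Y_0)}^2+\tfrac\alpha2\|u\|^2,\qquad u\in U.
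$$

The usual adjoint calculus gives the gradient $g(u)=\alpha u-B^*p(u)$, where $p=p(u)\in X$ solves

$$
-\dot p+Ap+N'(y)^*p=C^*(z-Cy),\qquad p(1)=0,\qquad y=y(u). \tag{3}
$$

The following assumption is used only where it is stated.

**(A4)** For some $\mu_0\in(0,\frac12]$, the target $z$ has a bounded holomorphic extension to the set $\{t+\mu t(1-t):0<t<1,\ \mu\in\mathbb C,\ |\mu|<\mu_0\}$.

All targets used in [10] satisfy (A4).

We fix $R\ge1$. A constant is called *uniform* if it depends only on

- $R$, $\alpha$, $c_A$, $c_N$, $l$, $M$ and the numbers $c_0,c_1$ of Section 2.4;
- bounds for the norms of $B$, $C$, $y_0$, $N_0$ and $z$;
- $\mu_0$ and the bound in (A4), when (A4) is assumed.

Unless stated otherwise, $c$ and $K$ denote positive uniform constants that may change from line to line.

The difference of two states $y_1,y_2$ solves the problem in Lemma 2.3 with $F=\int_0^1N'(y_2+s(y_1-y_2))\,ds$. After time reversal, the difference of the two adjoints solves it with $F=N'(y_1)^*$ and

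$$
f=-(N'(y_1)-N'(y_2))^*p_2-C^*C(y_1-y_2).
$$

Thus $y(u)$ is unique. The maps $y,p:U\to X$ and $g:U\to U$ are bounded and Lipschitz continuous, with uniform constants, on every ball of uniform radius.

### 2.3 *Reduced adjoint equation*

For a finite-dimensional $S\subset V$, let $p_S(u)\in H^1(0,1;S)$ satisfy $p_S(1)=0$ and

$$
-(\dot p_S,\varphi)_H+(p_S,\varphi)_V+(p_S,N'(y)\varphi)_H=(z-Cy,C\varphi)_{Y_0}\quad\text{for all }\varphi\in S, \tag{4}
$$

with the full state $y=y(u)$. This is the reduced adjoint system of [10] with equal left and right projection matrices. The reduced gradient is $g_S(u)=\alpha u-B^*p_S(u)$.

LEMMA 2.4 *For all finite-dimensional $S\subset V$ and all $u\in\mathcal B_R$,*

$$
\|g_S(u)-g(u)\|\le K\|(I-\Pi_S)p(u)\|_Z .
$$

*Proof* Put

$$
\mathfrak b(w,\varphi)=\int_0^1(\dot w,\varphi)_H+(w,\varphi)_V+(N'(y)w,\varphi)_H\,dt .
$$

Given $v\in U$, let $w\in H^1(0,1;S)$ satisfy $w(0)=0$ and $\mathfrak b(w,\varphi)=(v,B^*\varphi)$ for all $\varphi\in L^2(S)$. Integration by parts in (3) and (4) gives $\mathfrak b(w,p_S)=\mathfrak b(w,p)$. With $\varrho=(I-\Pi_S)p$, it follows that

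$$
(v,B^*(p-p_S))=(v,B^*p)-\mathfrak b(w,p)=(v,B^*\varrho)-\mathfrak b(w,\varrho).
$$

By Lemma 2.3, the right-hand side is at most $K\|v\|\|\varrho\|_Z$. □

### 2.4 *Descent methods*

We use directions $d=-H_k\tilde g$. The operators $H_k\in\mathcal L(U)$ are self-adjoint and satisfy $c_0I\le H_k\le c_1I$ with $c_0>0$. Put $\theta=c_0/(3c_1)\le\frac13$. The next lemma is the standard relative error criterion.

LEMMA 2.5 *There is a uniform $\bar\beta\in(0,1]$ with the following property. If $u\in\mathcal B_R$ and $\|\tilde g-g(u)\|\le\theta\|g(u)\|$, then $d=-H_k\tilde g$ satisfies*

$$
-(g(u),d)\ge\theta\,\|g(u)\|\,\|d\| \tag{5}
$$

*and, for all $0<\beta\le\bar\beta$,*

$$
J(u+\beta d)\le J(u)-\tfrac{c_0}{4}\,\beta\,\|\tilde g\|^2. \tag{6}
$$

*Proof* We have $\frac23\|g(u)\|\le\|\tilde g\|\le\frac43\|g(u)\|$. Hence

$$
-(g(u),d)\ge c_0\|\tilde g\|^2-\theta c_1\|g(u)\|\|\tilde g\|\ge\tfrac{c_0}2\|\tilde g\|^2\ge\theta\|g(u)\|\|d\|.
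$$

Since $\|d\|\le K$, the Lipschitz continuity of $g$ gives $J(u+\beta d)\le J(u)-\frac{c_0}{2}\beta\|\tilde g\|^2+K\beta^2\|\tilde g\|^2$ for $\beta\le1$. This implies (6). □

## 3 Reduced adjoint descent method

Throughout this section, $0<\varepsilon\le e^{-3}$ and $L_\varepsilon=\log(1/\varepsilon)$.

### 3.1 *Approximation of the adjoint states*

For $0<\eta\le1$, let $E_\eta$ be spanned by the eigenvectors of $A$ with eigenvalues at most $\eta^{-2}$. Let $\mathcal T_\eta$ consist of the $E_\eta$-valued polynomials in $t$ of degree less than $\lceil\eta^{-2}\rceil$.

LEMMA 3.1 *We have $\dim E_\eta\le K\eta^{-3}$, $\dim\mathcal T_\eta\le K\eta^{-5}$, and $\operatorname{dist}_Z(w,\mathcal T_\eta)\le\eta\|w\|_X$ for all $w\in X$.*

*Proof* The dimension bounds follow from (A1). The component of $w$ orthogonal to $E_\eta$ has $Z$-norm at most $\eta\|Aw\|_{L^2(H)}$. Truncating the Legendre series of the other component causes an $L^2(H)$-error of at most $\eta^2\|\dot w\|_{L^2(H)}$. Since $\|v\|_V\le\eta^{-1}\|v\|_H$ on $E_\eta$, its $Z$-norm is at most $\eta\|\dot w\|_{L^2(H)}$. The two errors are orthogonal. □

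For $u\in\mathcal B_{3R}$, $y=y(u)$ and $p=p(u)$, consider the linearization of (2), (3),

$$
\mathcal D_u(w,q)=\Big(\dot w+Aw+N'(y)w,\ \ -\dot q+Aq+N'(y)^*q+(N''(y)w)^*p+C^*Cw,\ \ w(0),\ \ q(1)\Big).
$$

This operator is block triangular. By Lemma 2.3, it is an isomorphism from $X^2$ onto $L^2(H)^2\times V^2$ with a uniformly bounded inverse. Let $K_0\ge1$ be a uniform bound on $\mathcal B_{3R}$ for $\|p(u)\|_X$, for the Lipschitz constant of $p$, and for $\|B\|\|\mathcal D_u^{-1}\|$.

Let $P$ be the orthogonal projector of $U$ onto $U_*=B^*\mathcal T_{\eta_0}$, and put

$$
\Lambda=\alpha^{-1}(I-P)B^*\in\mathcal L(X,U).
$$

Lemma 3.1 gives $\|\Lambda\|\le K\eta_0$. We fix a uniform $\eta_0$ such that

$$
\|\Lambda\|\le 1/(4K_0). \tag{7}
$$

Then $\dim U_*\le\nu$ for a uniform integer $\nu\ge1$. We use coordinates with respect to an orthonormal basis $(\chi_i)$ of $U_*$.

LEMMA 3.2 *For $a\in U_*\cap\mathcal B_{2R}$, the equation $u=a+\Lambda p(u)$ has exactly one solution $u^\sharp(a)$ with $\|u^\sharp(a)-a\|\le R$. It satisfies $Pu^\sharp(a)=a$ and $g(u^\sharp(a))\in U_*$. Moreover,*

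$$
\|u-u^\sharp(Pu)\|\le\frac2\alpha\,\|g(u)\|\qquad\text{for all }u\in\mathcal B_R. \tag{8}
$$

*Proof* By (7), the map $u\mapsto a+\Lambda p(u)$ sends the ball of radius $R$ about $a$ into itself and has Lipschitz constant at most $\frac14$. This gives $u^\sharp(a)$, and $P\Lambda=0$ gives $Pu^\sharp(a)=a$. Every control satisfies the identity

$$
u=Pu+\Lambda p(u)+\alpha^{-1}(I-P)g(u).
$$

For $u=u^\sharp(a)$ it shows that $(I-P)g(u^\sharp(a))=0$. For $u\in\mathcal B_R$, subtracting the equation for $u^\sharp(Pu)$ yields (8). □

We next show that this manifold is analytic, jointly in its parameter and in time. Put $\phi_\mu(t)=t+\mu t(1-t)$. For real $|\mu|\le\frac12$, this is a diffeomorphism of $[0,1]$ with $\frac12\le\dot\phi_\mu\le\frac32$. Spaces are complexified where necessary, and all multilinear expressions are extended complex multilinearly.

LEMMA 3.3 *Assume (A4). There is a uniform $\rho>0$ such that, for every $a_0\in U_*\cap\mathcal B_R$, the map*

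$$
(a,\mu)\mapsto\big(y(u^\sharp(a))\circ\phi_\mu,\ p(u^\sharp(a))\circ\phi_\mu\big)\in X^2
$$

*has a holomorphic extension, bounded by $K$, to the polydisc $|a-a_0|_\infty<\rho$, $|\mu|<\rho$. Without (A4), the same holds in the variable $a$ for $\mu=0$.*

*Proof* The $\chi_i$ are polynomials in $t$ of norm one and of uniformly bounded degree. Hence $\chi_i\circ\phi_\mu\in U$ is a polynomial in $\mu$, uniformly bounded for $|\mu|\le1$. Define

$$
P_\mu v=\sum_i\Big(\int_0^1(v,\chi_i\circ\phi_\mu)_{U_0}\,\dot\phi_\mu\,dt\Big)\,\chi_i\circ\phi_\mu .
$$

For real $|\mu|\le\frac12$ we have $P_\mu(v\circ\phi_\mu)=(Pv)\circ\phi_\mu$. Consider the following system for $(w,q)\in X^2$:

$$
\begin{aligned}
\dot w+\dot\phi_\mu\Big[Aw+N(w)-B\big(a\circ\phi_\mu+\alpha^{-1}(I-P_\mu)B^*q\big)\Big]&=0, &\quad w(0)&=y_0,\\
-\dot q+\dot\phi_\mu\Big[Aq+N'(w)^*q-C^*(z\circ\phi_\mu-Cw)\Big]&=0, & q(1)&=0.
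\end{aligned}
$$

Write it as $\mathcal F(w,q;a,\mu)=0$, where $\mathcal F$ takes values in $L^2(H)^2\times V^2$. By (A2) and (A4), $\mathcal F$ is holomorphic for $|\mu|<\mu_0$ and uniformly bounded on bounded sets.

Let $\bar u=u^\sharp(a_0)$ and $\bar x=(y(\bar u),p(\bar u))$. Then $\mathcal F(\bar x;a_0,0)=0$, and the derivative with respect to $(w,q)$ at this point is

$$
\mathcal D(w,q)=\mathcal D_{\bar u}(w,q)-(B\Lambda q,0,0,0).
$$

By (7) and a Neumann series, $\|\mathcal D^{-1}\|\le K$. Cauchy's estimates now show that $x\mapsto x-\mathcal D^{-1}\mathcal F(x;a,\mu)$ is a contraction of a ball about $\bar x$ of uniform radius at most one, provided $(a,\mu)$ lies in a polydisc of sufficiently small uniform radius $\rho$. Its fixed point $(w,q)$ is holomorphic in $(a,\mu)$ and real for real parameters. We also require $\rho\le\mu_0$ and $\rho\sqrt\nu\le R$.

It remains to identify the fixed point. For real $(a,\mu)$, the functions $\hat y=w\circ\phi_\mu^{-1}$ and $\hat p=q\circ\phi_\mu^{-1}$ solve (2), (3) with the control $\hat u=a+\Lambda\hat p$. Thus $\hat p=p(\hat u)$. Since $\|\hat p\|_X\le2(K_0+1)$, condition (7) gives $\|\hat u-a\|\le1\le R$. By Lemma 3.2, $\hat u=u^\sharp(a)$.

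If $\mu=0$ is kept fixed, the argument does not use (A4). □

A set $\mathcal U\subset\mathcal B_R$ is said to be of *finite type* if there are $a_1,\dots,a_s\in U_*\cap\mathcal B_R$, an integer $r\ge1$ and $\kappa>0$ such that

$$
\min_i\|Pu-a_i\|^r\le\kappa\,\|g(u)\|\qquad\text{for all }u\in\mathcal U. \tag{9}
$$

PROPOSITION 3.4 *Let $\mathcal U\subset\mathcal B_R$.*

*(i) There are $\psi_1,\dots,\psi_m\in X$, with $1\le m\le KL_\varepsilon^\nu$, such that for every $u\in\mathcal U$*

$$
p(u)=\sum_{i=1}^m\xi_i\psi_i+\varrho,\qquad|\xi_i|\le1,\qquad\|\varrho\|_X\le K\max\{\|g(u)\|,\varepsilon\}. \tag{10}
$$

*(ii) If (A4) holds, then for every $\eta\in(0,1]$ there is a space $S\subset V$ such that*

$$
\dim S\le K\eta^{-3}+Km\log^2\frac{m}{\eta\varepsilon},\qquad
\|(I-\Pi_S)p(u)\|_Z\le\eta\max\{\|g(u)\|,\varepsilon\}\quad\text{for all }u\in\mathcal U .
$$

*(iii) If $\mathcal U$ is of finite type, then (i) and (ii) hold with $m\le K$. In this case the constants also depend on $s$, $r$ and $\kappa$.*

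*Proof* Put $a=Pu$. By (8),

$$
\|p(u)-p(u^\sharp(a))\|_X\le K\|g(u)\|,
$$

so it suffices to approximate $p(u^\sharp(a))$. Lemma 3.3 and Cauchy's estimates give, for $a_0\in U_*\cap\mathcal B_R$, the multi-index expansion

$$
p(u^\sharp(a))=\sum_{\mathbf i}\Big(\frac{a-a_0}{\rho}\Big)^{\mathbf i}\psi_{\mathbf i},\qquad\|\psi_{\mathbf i}\|_X\le K .
$$

Since $\sum_{\mathbf i}(3/4)^{|\mathbf i|}\le4^\nu$, for $|a-a_0|_\infty\le\rho/2$ the terms of degree at least $n$ have total norm at most

$$
K\Big(\frac{4|a-a_0|_\infty}{3\rho}\Big)^n\le K\Big(\frac23\Big)^n. \tag{11}
$$

For (i), cover $U_*\cap\mathcal B_R$ by a uniformly bounded number of cubes $|a-a_0|_\infty\le\rho/2$ with centres in this set. At each centre, retain the coefficients of degree less than $n=\lceil3L_\varepsilon\rceil$.

For a set of finite type, retain instead the coefficients of degree less than $r$ at $a_1,\dots,a_s$. If $\min_i\|a-a_i\|\le\rho/2$, then (9) and (11) bound the remainder by a multiple of $\|g(u)\|$. Otherwise $\|g(u)\|\ge\kappa^{-1}(\rho/2)^r$, and we take $\varrho=p(u)$. This proves (10) with $m\le sr^\nu$.

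We prove (ii) for both choices. Let $\psi$ be a retained coefficient. Composition with $\phi_\mu$ is a bounded linear operator on $X$ for real $|\mu|<\rho$, so it commutes with differentiation in $a$. By Lemma 3.3, $\mu\mapsto\psi\circ\phi_\mu$ therefore extends holomorphically to $|\mu|<\rho$ with bound $K$. Evaluation at $t\in(0,1)$ shows the same for the $V$-valued function $\mu\mapsto\psi(t+\mu t(1-t))$.

Consequently, on the interval with centre $t$ and radius $\rho t(1-t)/2$, a polynomial of degree less than $n$ approximates $\psi$ in $V$ with error $K2^{-n}$. For $0<\sigma\le e^{-1}$, the interval $[\sigma^2,1-\sigma^2]$ is covered by $K\log(1/\sigma)$ such intervals. On its complement, $\psi$ has $L^2(V)$-norm at most $K\sigma$. Take $n=\lceil\log_2(1/\sigma)\rceil$. The coefficients of these polynomials span a space $S_\psi$ with

$$
\dim S_\psi\le K\log^2(1/\sigma),\qquad\|(I-\Pi_{S_\psi})\psi\|_Z\le K\sigma .
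$$

Choose $\sigma=c\eta\varepsilon/m$ and $S=E_{c\eta}+\sum_iS_{\psi_i}$, with $c$ sufficiently small. The claim follows from (10) and from Lemma 3.1 applied to $\varrho$. □

### 3.2 *Descent with a fixed projection*

By Lemma 3.3, the function $f(a)=J(u^\sharp(a))$ is real analytic near $U_*\cap\mathcal B_R$. Since $Pu^\sharp(a)=a$ and $g(u^\sharp(a))\in U_*$, the chain rule gives $\nabla f(a)=g(u^\sharp(a))$. From (8) and the Lipschitz continuity of $g$ we obtain

$$
\|\nabla f(Pu)\|\le K\|g(u)\|,\qquad|J(u)-f(Pu)|\le K\|g(u)\|^2,\qquad u\in\mathcal B_R. \tag{12}
$$

We shall use two inequalities of Łojasiewicz [14]. Let $h$ be real analytic near a point $a_0$ of a Euclidean space.

**(L1)** There are $\vartheta\in(0,\frac12]$ and $\kappa>0$ such that $|h(a)-h(a_0)|^{1-\vartheta}\le\kappa\|\nabla h(a)\|$ near $a_0$.

**(L2)** If $a_0$ is an isolated zero of $h$, there are an integer $r\ge1$ and $\kappa>0$ such that $\|a-a_0\|^r\le\kappa|h(a)|$ near $a_0$.

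THEOREM 3.5 *Assume (A1)–(A4). For every $0<\varepsilon\le e^{-3}$ there is a space $S_\varepsilon\subset V$ with*

$$
\dim S_\varepsilon\le K\log^{\nu+2}(1/\varepsilon),
$$

*where $K$ and $\nu$ are uniform, such that every finite-dimensional $S$ with $S_\varepsilon\subset S\subset V$ satisfies*

$$
\|g_S(u)-g(u)\|\le\theta\max\{\|g(u)\|,\varepsilon\}\qquad\text{for all }u\in\mathcal B_R. \tag{13}
$$

*In particular, $d=-H_kg_S(u)$ is a descent direction satisfying (5) and (6) at every $u\in\mathcal B_R$ with $\|g(u)\|\ge\varepsilon$. This includes every $u\in\mathcal B_R$ with $\|g_S(u)\|\ge2\varepsilon$.*

*If the stationary points of $J$ are isolated, possibly degenerate, then $S_\varepsilon$ can be chosen with*

$$
\dim S_\varepsilon\le K'\log^2(1/\varepsilon),
$$

*where $K'$ is independent of $\varepsilon$ but need not be uniform.*

*Proof* Apply Proposition 3.4(ii) with $\mathcal U=\mathcal B_R$ and a sufficiently small uniform $\eta$. Lemma 2.4 gives (13), also for larger spaces, and Lemma 2.5 gives the descent property. If $\|g(u)\|<\varepsilon$, then (13) implies $\|g_S(u)\|<2\varepsilon$.

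Suppose that the stationary points are isolated. Since $u^\sharp$ is continuous and injective, the zeros of $\nabla f$ are isolated. Only finitely many of them, say $a_1,\dots,a_s$, lie in the compact set $U_*\cap\mathcal B_R$. If there are none, take $a_1=0$. Apply (L2) to $\|\nabla f\|^2$ near each zero, and use compactness on the rest of the set. This gives

$$
\min_i\|a-a_i\|^r\le\kappa\|\nabla f(a)\|\qquad\text{for all }a\in U_*\cap\mathcal B_R .
$$

By (12), $\mathcal B_R$ is of finite type, and Proposition 3.4(iii) applies. □

COROLLARY 3.6 *In the setting of Theorem 3.5, let $J(u_0)\le\alpha R^2/2$. Run the iteration $u_{k+1}=u_k-\bar\beta H_kg_S(u_k)$ until $\|g_S(u_k)\|<2\varepsilon$. It stops after at most $K\varepsilon^{-2}$ steps, and the last iterate satisfies $\|g(u_k)\|\le3\varepsilon$.*

*Proof* By induction, each step lowers $J$ by at least $c_0\bar\beta\varepsilon^2$, and the iterates stay in $\mathcal B_R$ because $J(u)\ge\frac\alpha2\|u\|^2$. At the last iterate, either $\|g(u_k)\|<\varepsilon$, or (13) gives $\frac23\|g(u_k)\|\le\|g_S(u_k)\|<2\varepsilon$. □

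*Remark 3.7* Suppose that $\|u-u^*\|\le\kappa\|g(u)\|$ on a set $\mathcal U\subset\mathcal B_R$, for some $u^*\in\mathcal B_R$. Then (9) holds with $s=r=1$. On $\mathcal U$ we obtain (13) with dimension $K'\log^2(1/\varepsilon)$, where $K'$ depends only on $\kappa$ and on the uniform data.

### 3.3 *Convergence analysis of an adaptive method*

The space $S_\varepsilon$ depends on the data of the control problem, and its construction is not meant for computation. The following algorithm uses neither the manifold nor any of the constants $K$, $\nu$, $\bar\beta$.

**Algorithm 3.8** Reduced adjoint descent with weighted snapshots

1. Choose $u_0$ and a finite-dimensional $S_0\subset V$, for instance the span of the balanced truncation bases of [10]. Set $k=0$.
2. FOR $j=1,2,\dots$

   (a) Set $v_j=u_k$, solve the full adjoint equation (3), and compute $\gamma_j=\|g(v_j)\|$. Stop if $\gamma_j=0$. Otherwise put
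   $$x_j=p(v_j)/\gamma_j,\qquad\bar\gamma_j=\min_{i\le j}\gamma_i,\qquad\tau_j=\bar\gamma_j/(2j+2).$$

   (b) Set $S_j=S_0+S_j'$, where $S_j'$ is a space of smallest dimension with
   $$\sum_{i\le j}\|(I-\Pi_{S_j'})x_i\|_Z^2\le j^{-1/3}.$$

   (c) Compute $\tilde g_k=g_{S_j}(u_k)$ and $d_k=-H_k\tilde g_k$. If $\|\tilde g_k\|>\tau_j$ and (6) holds for some $\beta_k\in\{1,\frac12,\frac14,\dots\}$ with $\beta_k\ge1/j$, set $u_{k+1}=u_k+\beta_kd_k$, increase $k$ by one, and repeat (c).

   END FOR

Step (b) is a proper orthogonal decomposition [13]. The space $S_j'$ is a dominant eigenspace of the empirical Gramian $\sum_{i\le j}\int_0^1(x_i(t),\cdot)_V\,x_i(t)\,dt$.

We take $R\ge1$ with $J(u_0)\le\alpha R^2/2$, so that all iterates lie in $\mathcal B_R$. Each step of round $j$ lowers $J$ by at least $c_0\tau_j^2/(4j)$, so each round is finite. Let $n(\varepsilon)$ be the number of rounds with $\bar\gamma_j\ge\varepsilon$. After $n(\varepsilon)+1$ full adjoint solves, the algorithm has found and verified a control with gradient norm below $\varepsilon$.

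LEMMA 3.9 *Suppose that all $v_j$ admit the decomposition (10) with the same $\psi_1,\dots,\psi_m$. Then*

$$
n(\varepsilon)\le KmL_\varepsilon/\log L_\varepsilon ,
$$

*where $K$ depends only on the uniform data and on the constant in (10).*

*Proof* Let $n\le n(\varepsilon)$ be an integer. We may assume that $n$ exceeds a suitable constant, in particular that $n\ge20$ and $n\ge4/\bar\beta$. Consider the rounds $j$ with $n/2\le j<n$. In each of them, one of the trial steps is at most $\bar\beta$.

Call such a round *successful* if $\gamma_{j+1}\le2\tau_j$. A successful round divides $\bar\gamma_j$ by at least $n/2$. If at least $n/5$ rounds are successful, then $\varepsilon\le\gamma_1(n/2)^{-n/5}$, and hence

$$
n\log n\le Km(\log n+L_\varepsilon). \tag{14}
$$

Otherwise, the number $b$ of unsuccessful rounds is at least $n/4$. We show that (14) holds in this case too, by estimating a determinant from both sides.

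In an unsuccessful round,

$$
\|g_{S_j}(v_{j+1})-g(v_{j+1})\|>\theta\gamma_{j+1}.
$$

If this failed, we would have $\|g_{S_j}(v_{j+1})\|\ge\frac23\gamma_{j+1}>\tau_j$, and Lemma 2.5 would provide an acceptable step. The round would then not have ended at $v_{j+1}$. By Lemma 2.4, the vector $w_j=(I-\Pi_{S_j})x_{j+1}$ thus satisfies $\|w_j\|_Z\ge c$. With $\zeta=(n/2)^{-1/3}$, orthogonality and step (b) give

$$
(x_{j+1},w_j)_Z=\|w_j\|_Z^2,\qquad\sum_{i\le j}(x_i,w_j)_Z^2\le\zeta\|w_j\|_Z^2. \tag{15}
$$

List the vectors $x_{j+1}$ of the unsuccessful rounds in order as $\hat x_1,\dots,\hat x_b$. Let $\sigma_1^2\ge\dots\ge\sigma_b^2$ be the eigenvalues of their Gram matrix in $Z$, and put $G_s=\zeta I+\sum_{i<s}(\hat x_i,\cdot)_Z\,\hat x_i$. The determinant formula for rank-one updates gives

$$
D:=\prod_{i=1}^b\Big(1+\frac{\sigma_i^2}{\zeta}\Big)=\prod_{s=1}^b\big(1+(\hat x_s,G_s^{-1}\hat x_s)_Z\big).
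$$

If $\hat x_s=x_{j+1}$, then the Cauchy–Schwarz inequality and (15) imply

$$
(\hat x_s,G_s^{-1}\hat x_s)_Z\ge\frac{(\hat x_s,w_j)_Z^2}{(w_j,G_sw_j)_Z}\ge\frac{c^2}{2\zeta}.
$$

Therefore

$$
\log D\ge\tfrac1{12}\,n\log n-Kn. \tag{16}
$$

For the upper bound, recall that every finite-dimensional $\mathcal Y\subset Z$ satisfies

$$
\sum_{i>\dim\mathcal Y}\sigma_i^2\le\sum_s\operatorname{dist}_Z(\hat x_s,\mathcal Y)^2 .
$$

Let $\Psi=\operatorname{span}\{\psi_1,\dots,\psi_m\}$. Since $\gamma_j\ge\varepsilon$ for $j\le n$, we have $\|\hat x_s\|_Z\le K/\varepsilon$ and, by (10), $\operatorname{dist}_X(\hat x_s,\Psi)\le K$. Choose in turn $\mathcal Y=\{0\}$, $\mathcal Y=\Psi$ and $\mathcal Y=\Psi+\mathcal T_{\sqrt\zeta}$. With Lemma 3.1 we obtain

$$
\sigma_1^2\le Kn\varepsilon^{-2},\qquad\sum_{i>m}\sigma_i^2\le Kn,\qquad\sum_{i>m+Kn^{5/6}}\sigma_i^2\le Kn\zeta .
$$

It follows that

$$
\log D\le Km(\log n+L_\varepsilon)+Kn^{5/6}\log n+Kn .
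$$

Together with (16), this proves (14) when $n$ exceeds a constant.

If $n\ge\sqrt{L_\varepsilon}$, the assertion follows on dividing (14) by $\log n$. For smaller $n$ it is immediate. □

THEOREM 3.10 *Assume (A1)–(A3) and consider Algorithm 3.8.*

*(i) With uniform constants, $n(\varepsilon)\le KL_\varepsilon^{\nu+1}$, and the first $n(\varepsilon)$ rounds contain at most $K\varepsilon^{-2}n(\varepsilon)^3$ steps. If (A4) holds, then $\dim S_j'\le KL_\varepsilon^{2\nu+2}$ for $j\le n(\varepsilon)$.*

*(ii) Either the algorithm stops at a stationary point, or the whole sequence $(u_k)$ converges in $U$ to a stationary point.*

*(iii) As $\varepsilon\to0$,*

$$
n(\varepsilon)=O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),
\qquad\text{and, if (A4) holds,}\qquad
\max_{j\le n(\varepsilon)}\dim S_j=O\big(\log^2(1/\varepsilon)\big).
$$

*The constants in (iii) may depend on the problem and on the run. The limit need not be isolated.*

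*Proof* (i) The first bound follows from Proposition 3.4(i) and Lemma 3.9. Each step in the first $n(\varepsilon)$ rounds lowers $J$ by at least $c\varepsilon^2/n(\varepsilon)^3$, which gives the second. Under (A4), the space of Proposition 3.4(ii) with $\eta=j^{-2/3}$ satisfies the inequality in step (b). By minimality,

$$
\dim S_j'\le Kj^2+Km\log^2(mj/\varepsilon),\qquad j\le n(\varepsilon). \tag{17}
$$

This gives the third bound.

(ii) Suppose that the algorithm does not stop. By (i), $\bar\gamma_j\to0$, so there are infinitely many steps. Let $J_*=\lim J(u_k)$ and $\Delta_k=J(u_k)-J_*>0$. In the rest of the proof, constants may depend on the problem and on the run.

Apply (L1) at the points of the compact set $\{a\in U_*\cap\mathcal B_R:f(a)=J_*\}$. A finite covering gives $\vartheta\in(0,\frac12]$ such that

$$
|f(a)-J_*|^{1-\vartheta}\le K\|\nabla f(a)\|
$$

for all $a\in U_*\cap\mathcal B_R$ with $|f(a)-J_*|$ sufficiently small. Using (12) and $2(1-\vartheta)\ge1$, we obtain

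$$
(J(v_j)-J_*)^{1-\vartheta}\le K\gamma_j \tag{18}
$$

whenever $j$ is large and $\gamma_j$ is small. For the remaining indices, $\gamma_j$ is bounded away from zero. Hence (18) holds for all $j$ after $K$ is enlarged.

Let step $k$ belong to round $j$. Since $J(u_k)\le J(v_i)$ for $i\le j$, inequality (18) gives $\bar\gamma_j\ge c\Delta_k^{1-\vartheta}$. By (i), $j\le K(1+|\log\bar\gamma_j|)^{\nu+1}$. Therefore

$$
\|\tilde g_k\|>\tau_j\ge c\,\bar\gamma_j^{\,1+\vartheta}\ge c\,\Delta_k^{1-\vartheta^2}.
$$

From (6) and the concavity of $t\mapsto t^{\vartheta^2}$ it follows that

$$
\|u_{k+1}-u_k\|\le c_1\beta_k\|\tilde g_k\|\le\frac{4c_1}{c_0}\,\frac{\Delta_k-\Delta_{k+1}}{\|\tilde g_k\|}\le K\big(\Delta_k^{\vartheta^2}-\Delta_{k+1}^{\vartheta^2}\big).
$$

Thus $u_k$ converges to some $u^*\in\mathcal B_R$, and $\|u_k-u^*\|\le K\Delta_k^{\vartheta^2}$. Since $v_j\to u^*$ and $\liminf\gamma_j=0$, we have $g(u^*)=0$.

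(iii) There is nothing to prove if the algorithm stops. Otherwise, the last estimate and (18) give

$$
\|v_j-u^*\|\le K\gamma_j^{\vartheta^2/(1-\vartheta)} .
$$

Hence $\{v_j:j\ge1\}$ is of finite type, with $a_1=Pu^*$ and any integer $r\ge(1-\vartheta)/\vartheta^2$. By Proposition 3.4(iii), $m$ can be taken independent of $\varepsilon$ in Lemma 3.9 and in (17). □

## 4 Examples

The first example shows that the projection of [10] has to be changed. The second shows that the exponent two in Theorem 3.5 cannot be lowered.

### 4.1 *Semilinear system*

On an interval $(0,T)$ consider the system in $\mathbb R^2$

$$
\dot y=-y+(2y-y^3)+Bu,\qquad y(0)=(0,1)^\top,\qquad B=C^\top=(1,1)^\top,\qquad z(t)=T-t-1 .
$$

The linear part is $-y$, and the power in the nonlinear part $2y-y^3$ is taken componentwise. Both Gramians of the linear part equal $\frac12BB^\top$. Balanced truncation to order one therefore has $\delta=0$, and both projection matrices equal $B/\sqrt2$.

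For $u=0$ the state is constant. In the variable $s=T-t$, the full and reduced adjoint equations are

$$
p_1'=p_1+s-2,\qquad p_2'=-2p_2+s-2,\qquad\tilde p'=-\tfrac12\tilde p+\sqrt2\,(s-2),
$$

with zero initial values. The gradients $g=-(p_1+p_2)$ and $\tilde g=-\sqrt2\,\tilde p$ are

$$
g=e^s+\tfrac s2+\tfrac14-\tfrac54e^{-2s},\qquad\tilde g=16-4s-16e^{-s/2}.
$$

Thus $\int_0^Tg\tilde g\,ds=-(4+o(1))Te^T$ as $T\to\infty$. For large $T$, the direction $-\tilde g$ is an ascent direction, although the linear part is reproduced exactly.

### 4.2 *Heat equation*

Let $A$ be the Dirichlet Laplacian in $H=L^2(0,1)$, so that $\lambda_k=\pi^2k^2$. Let $N=0$, $y_0=0$, $\alpha=R=1$, $U_0=Y_0=\mathbb R$, $(Bv)(x)=(1-x)v$ and $C=B^*$. The step response is

$$
h(s)=\sum_{k\ge1}2\lambda_k^{-2}(1-e^{-\lambda_ks}),\qquad h(\infty)=\tfrac1{45}.
$$

Put $u^*(t)=h(1-t)$ and $z=1+Cy(u^*)$. Then $B^*p(u^*)=u^*$, so $u^*$ is the unique stationary point of the strictly convex functional $J$. Assumption (A4) holds because $h$ and $h'$ are bounded and holomorphic in the right half-plane, and

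$$
z(t)=1+t\int_0^1h'(ts)\,h(1-t+ts)\,ds .
$$

THEOREM 4.1 *For this problem there are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $S\subset V$ be finite-dimensional. If $-g_S(u)$ is a descent direction at every $u\in\mathcal B_1$ with $\|g(u)\|\ge\varepsilon$, then*

$$
\dim S\ge c\log^2(1/\varepsilon).
$$

*Proof* Put $n=\dim S+2$ and $\varrho=g_S(u^*)$. We first bound $\|\varrho\|$ from below. We have $\varrho(t)=(h-h_S)(1-t)$, where $h_S$ is a constant plus a linear combination of at most $n-2$ exponentials.

On $L^2(0,\frac12)$, let $\Gamma$ and $\Gamma_S$ be the integral operators with kernels $h(\infty)-h(s+s')$ and $h(\infty)-h_S(s+s')$. Then $\Gamma_S$ has rank less than $n$, and the Hilbert–Schmidt norm of $\Gamma-\Gamma_S$ is at most $\|\varrho\|$. Hence $\|\varrho\|\ge\sigma_n(\Gamma)$, the $n$-th singular value of

$$
\Gamma=\sum_k\lambda_k^{-3}(f_k,\cdot)f_k,\qquad f_k(s)=\sqrt{2\lambda_k}\,e^{-\lambda_ks}.
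$$

We select $n$ terms with the geometric spacing familiar from Newman's work [15]. Let $k_1=n$, $k_{i+1}=\lceil e^{1/(2\sqrt n)}k_i\rceil$ and $\omega_i=\lambda_{k_i}$. Then $\omega_{i+1}/\omega_i\ge e^{1/\sqrt n}$ and $k_n\le ne^{1+\sqrt n/2}$. The Gram matrix of $f_{k_1},\dots,f_{k_n}$ in $L^2(0,\infty)$ has entries $G_{ij}=2\sqrt{\omega_i\omega_j}/(\omega_i+\omega_j)$. Cauchy's determinant formula gives

$$
(G^{-1})_{ii}=\prod_{j\ne i}\Big(\frac{\omega_i+\omega_j}{\omega_i-\omega_j}\Big)^2\le\prod_{j\ge1}\coth^4\frac{j}{2\sqrt n}\le\exp\Big(8\sqrt n\int_0^\infty\log\coth x\,dx\Big)=e^{\pi^2\sqrt n}.
$$

The smallest eigenvalue of $G$ is therefore at least $n^{-1}e^{-\pi^2\sqrt n}$. Restriction to $(0,\frac12)$ lowers it by at most $\sum_ie^{-\omega_i}\le ne^{-\pi^2n^2}$, which is less than half of this bound. Consequently,

$$
\|\varrho\|\ge\sigma_n(\Gamma)\ge\frac{e^{-\pi^2\sqrt n}}{2n\,\omega_n^{3}}\ge e^{-K\sqrt n}. \tag{19}
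$$

Now $g(u)=\mathcal H(u-u^*)$ with the Hessian $\mathcal H\ge I$. By Lemma 2.3, the affine map $g_S$ has a Lipschitz constant independent of $S$. For small $\varepsilon$, the control $u=u^*-\varepsilon\mathcal H^{-1}\varrho/\|\varrho\|$ lies in $\mathcal B_1$ and satisfies

$$
\|g(u)\|=\varepsilon,\qquad(g(u),g_S(u))\le-\varepsilon\|\varrho\|+K\varepsilon^2 .
$$

Descent at $u$ requires $\|\varrho\|<K\varepsilon$. The assertion follows from (19). □

## 5 Conclusions

Under (A1)–(A3), the results can be summarized as follows.

- For a time-analytic target, one reduced adjoint of polylogarithmic order gives descent on a whole ball of controls, down to any prescribed gradient tolerance. The smallness condition of [10, Theorem 3.4] is not needed. For isolated stationary points the order is $O(\log^2(1/\varepsilon))$, which is optimal in general among fixed Galerkin spaces.

- For any square integrable target, Algorithm 3.8 converges to a stationary point and uses $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ full adjoint solves.

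- The uniform exponent $\nu$ may be large, and the constants in the sharper bounds are not shown to be mesh independent in general. The bounds count reduced states and adjoint solves, not computing time. Unbounded control or observation operators and control constraints are not covered.
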